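# Sharp Thresholds for Boolean Rank Instability in Random Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor graphs describe a directed graph on $d$ nodes through $m$ latent factors, and the least possible number of factors is the Boolean rank of the graph. Lopez, Hütter, Pritchard and Regev showed that flipping one random edge of a random factor graph with connection probability $p$ raises this rank with high probability. Their bound needs $d$ to exceed $\min(p,1-p)^{-m}$. We determine the true threshold for every fixed $p$. For $p<1/2$ it lies at $d=(1-p)^{-pm}$, and the probability in the critical window is the square of a Gaussian distribution function. For $p>1/2$ the probability jumps from zero to one at an explicit point of order $m(1-p)^{-m/2}$. At $p=1/2$ both effects occur. We also find the smaller exponential threshold at which the Boolean rank reaches $m$, and the optimal decay rate of the failure probability for fixed $m$. The main tool is a rigidity theorem for Boolean factorizations that requires no anchor nodes.

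## 1 Introduction

Low Boolean rank is used to restrict the search space in large-scale causal discovery [1] and in the discovery of causal abstractions [2]. The main theorem of Lopez et al. [1, Theorem 1] supports this choice: a single edge error typically increases the rank, so the rank constraint can detect it. Their proof waits until all $2^m$ connection patterns have appeared twice. This leaves open how many nodes the phenomenon really needs.

Lower bounds on the Boolean rank are the difficult part, since they must exclude factorizations unrelated to the one that generated the graph. The usual certificate is a full set of *anchors*, which are nodes attached to a single factor [2, 3]. In the random model, anchors appear only when $d$ is about $(1-p)^{-m}$.

We show that instability begins exponentially earlier, and we prove a matching lower bound (Table 1).

**Table 1.** Each argument gives instability from $d=b^{m+o(m)}$ nodes on.

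| Argument | Base $b$ | $p=0.1$ | $p=0.2$ | $p=0.5$ | $p=0.75$ | Optimal |
|---|---|---|---|---|---|---|
| Pattern coverage [1] | $1/\min(p,1-p)$ | 10 | 5 | 2 | 4 | no |
| Anchors ([2, 3], Proposition 1) | $1/(1-p)$ | 1.111 | 1.25 | 2 | 4 | no |
| Theorem 1 (this work) | $(1-p)^{-\min(p,1/2)}$ | 1.011 | 1.046 | 1.414 | 2 | yes |

Section 2 recalls the model and earlier work. Section 3 states the results and outlines the arguments, and Section 4 discusses their scope. Complete proofs are in the appendices.

## 2 Background

### 2.1 Random Factor Graphs

We use the random model of [1, Appendix C]. Fix $p\in(0,1)$ and write $\bar p=1-p$. Let $\mu_p$ be the law of a random subset of $[m]$ that contains each element independently with probability $p$. Node $i\in[d]$ points to a set $S_i$ of factors and receives edges from a set $T_i$ of factors. These $2d$ sets are independent with law $\mu_p$. The induced graph $G$ on the nodes has adjacency matrix
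$$A_{ij}=\mathbf 1\{S_i\cap T_j\ne\emptyset\}.$$
We call $S_i$ the set of row $i$ and $T_j$ the set of column $j$. The operator $\Lambda$ flips one uniformly random entry of $A$.

An *$r$-factorization* of a binary matrix $M$ consists of sets $\phi_i,\psi_j\subseteq[r]$ with $M_{ij}=\mathbf 1\{\phi_i\cap\psi_j\neq\emptyset\}$. Equivalently, it is a cover of the ones by $r$ possibly empty all-ones rectangles. The Boolean rank $\operatorname{rk}M$ is the least such $r$. We call $(S_i,T_j)$ the *planted* factorization of $A$. A flip changes the rank by at most one, because the affected row can be given a factor of its own.

Logarithms are natural, $h$ is the binary entropy, and $D(\cdot\|\cdot)$ is the binary relative entropy. We write "whp" for "with probability tending to one as $m\to\infty$".

### 2.2 Boolean Rank and Uniqueness of Factorizations

Lopez et al. [1] prove that $\mathbb P(\operatorname{rk}\Lambda(G)>\operatorname{rk}G)\ge1-\alpha q^d$. Their proof allows any $q>\max\{1-p\bar p^m,\,1-\min(p,\bar p)^m\}$.

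Uniqueness of Boolean factorizations under anchor-type conditions is established in [2, 3]. Lin and Xu [4] characterize identifiability without anchors when every distinguishable latent pattern has positive probability and the distribution of the observations is known. At our thresholds there are no anchors, and the columns do not exhaust the patterns. Recovery of undirected random intersection graphs is studied in [5, 6], mainly with polynomially many factors and $p\to0$. The intersection matrix of *all* $k$-subsets of $[m]$ has Boolean rank $m$ for $1\le k\le m/2$ [7], and its identity submatrices and isolation sets are studied in [8].

Our proofs borrow several techniques:

- Graph containers go back to Kleitman and Winston [9]. They were combined with eigenvalue bounds for intersecting families in [10, 11].
- The Fourier argument for intersecting families is Friedgut's [12], and it ends with an easy case of the Friedgut–Kalai–Naor theorem [13].
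- We remove residual errors by expansion, as in planted colouring [14], and bound path counts by the moment method of [15].
- The second moment calculation parallels that of Frieze and Wormald [16] for satisfiability with long clauses.

## 3 Thresholds for Random Factor Graphs

### 3.1 Instability under Edge Perturbation

Let $\Phi$ be the standard Gaussian distribution function, and put
$$\kappa=\log\frac1{\bar p},\qquad \xi=\frac{\log d}{\kappa},\qquad z=\frac{\xi-pm}{\sqrt{mp\bar p}},\qquad d_*=\frac{m\log2}{\bar p^{\lfloor m/2\rfloor}+\bar p^{\lceil m/2\rceil}}.$$
A row whose set has size $s$ contains $\bar p^{\,s-\xi}$ zeros on average. Thus $\xi$ is the size at which rows stop having zeros.

**Theorem 1 (Sharp threshold for Boolean rank instability).** *Fix $p,\varepsilon\in(0,1)$. Let $m\to\infty$ and let $d=d(m)$ satisfy $d^2(1-p^2)^m\ge m^3$. Then*
$$
\mathbb P\big(\operatorname{rk}\Lambda(G)>\operatorname{rk}G\big)=o(1)+
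\begin{cases}
\Phi(z)^2, & p<1/2,\\
\Phi(z)^2, & p=1/2,\ d\le(1-\varepsilon)d_*,\\
1-2\Phi(-z)^2, & p=1/2,\ d\ge(1+\varepsilon)d_*,\\
0, & p>1/2,\ d\le(1-\varepsilon)d_*,\\
1, & p>1/2,\ d\ge(1+\varepsilon)d_*.
\end{cases}
$$
*The same formula holds for $\mathbb P(\operatorname{rk}\Lambda(G)=m+1)$, with no lower bound on $d$.*

The quantity $d^2(1-p^2)^m$ is the expected number of zeros of $A$, and some condition on it is necessary. If it tends to zero and $d\ge2$, then whp $A$ is all ones and a flip raises its rank from one to two. At $p=1/2$, the probability jumps from $1/4$ to $1/2$ as $d$ crosses $d_*$.

For fixed $m$, anchors give the best possible value of $q$ in the theorem of [1].

**Proposition 1 (Optimal rate).** *Let $\omega=p\bar p^{\,m-1}$. For all $m$ and $d$,*
$$\mathbb P\big(\operatorname{rk}\Lambda(G)\le\operatorname{rk}G\big)\le 2m(1-\omega)^{d-1}.$$
*For fixed $m$ and $d\to\infty$, this probability is at least $(p^m\omega-o(1))(1-\omega)^{d-1}$.*

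Both results are proved in Appendix C.

### 3.2 Rank of the Unperturbed Graph

Let $\lambda\in(0,1)$ be the positive root of $\lambda^2=\bar p\lambda+p\bar p$.

**Theorem 2 (Threshold for full Boolean rank).** *Fix $p\in(0,1)$ and $\varepsilon>0$.*

1. *There is a constant $C_p$ such that, for all $m$ and $d\ge3$, with probability at least $1-2/d$,*
$$\operatorname{rk}G\le\frac{\log d}{\log(1/\lambda)}+C_p\sqrt{\log d}.$$
2. *If $d\ge(1/\lambda+\varepsilon)^m$, then $\operatorname{rk}G=m$ whp.*

The threshold for full rank is therefore $d=\lambda^{-m+o(m)}$. Its base is strictly smaller than that of the instability threshold, by Lemma 1(c) below. For $p=1/2$ the two bases are $\sqrt5-1$ and $\sqrt2$. Between them, the graph needs all $m$ factors and yet absorbs a random edge error. The proof is in Appendix B.

### 3.3 Rigidity without Anchors

For $a\in(0,1/2)$ define
$$\gamma(a)=(1-a)\,h\Big(\frac a{1-a}\Big)+a\log p+(1-a)\log\bar p .$$
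If $k/m\to a$, a random set has size $k$ and avoids a given $k$-set with probability $e^{(\gamma(a)+o(1))m}$. The hypothesis below says that rows of size $k$ have exponentially many zeros in columns of size $k$, however small the exponent.

**Theorem 3 (Rigidity).** *Fix $p\in(0,1)$, $a\in(0,1/2)$ and $\delta>0$. Suppose that $k/m\to a$ and $\log d\ge(\delta-\gamma(a))m$. Then whp every $m$-factorization of $A$ agrees with the planted one, after a relabelling of the factors, on all rows and columns whose sets have size $k$.*

The proof is in Appendix A. Containers extend any factorization of the sample to an approximate factorization of the intersection relation on all subsets of $[m]$. An entropy argument forces every factor of this extension to have density close to $a$, and Fourier analysis then identifies it with a planted factor. Expansion removes the remaining errors.

## 4 Discussion

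For fixed $p$, exponentially many nodes are necessary for a rank-$m$ constraint to detect a random edge error. The exponent can be much smaller than earlier arguments suggest. For small $p$ it is about $p^2$, compared with about $p$ for anchors and $\log(1/p)$ for pattern coverage.

Like the theorem of [1], our results concern directed graphs that may contain cycles. As $m$ grows these graphs are dense, so $\Lambda$ usually deletes an edge. We do not treat $p\to0$ or the window $d=(1+o(1))d_*$ for $p\ge1/2$. The acyclic model, and the exact rank below the threshold of Theorem 2, are natural further questions.

# Appendices

Appendix A proves the rigidity theorem, Appendix B the threshold for full rank, and Appendix C the results on edge perturbation.

A quantity is *negligible* if its absolute value is at most $e^{-cm}$ for all large $m$, where $c>0$ depends only on the fixed parameters. We write $u\approx v$ when $u-v$ is negligible. These bounds are uniform over factors and over the maps considered, so polynomially many of them may be added.

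## A Rigidity of the planted factorization

### A.1 Exponents and reference measures

**Lemma 1.**

*(a) The maximum of $\gamma$ on $(0,1/2)$ is attained and equals $\log\lambda$.*

*(b) If $p/(1+p)<x<1$ and $a=p(1-x)$, then $a\in(0,1/2)$ and $\gamma(a)>-\kappa x$.*

*(c) We have $\log(1/\lambda)<\kappa p/(1+p)<\kappa\min(p,1/2)$.*

*Proof.* Put $\theta=a/(1-a)$ and $\theta_*=p\bar p/\lambda^2$, so that $1-\theta_*=\bar p/\lambda$. Expanding the relative entropy gives
$$\gamma(a)=\log\lambda-(1-a)D(\theta\|\theta_*).$$
This proves (a).

In (b) we have $a<p/(1+p)<x$. Since $t\mapsto t\,h(a/t)$ is strictly increasing for $t>a$,
$$\gamma(a)>(1-x)h(p)+a\log p+(1-a)\log\bar p=-\kappa x .$$
At $a=x=p/(1+p)$ this becomes an equality. There $\theta=p$, and $p\neq\theta_*$ because $\lambda<1$. This gives the first inequality in (c), and the second is immediate. ∎

For the rest of Appendix A, assume the hypotheses of Theorem 3. Write
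$$\mu=\mu_a,\qquad\theta=\frac a{1-a},\qquad I=h(a)-(1-a)h(\theta)>0,\qquad D=D(a\|p).$$
Then $-\gamma(a)=I+D$, so $d\ge e^{(I+D+\delta)m}$.

Let $\nu_0$ be the law of a disjoint pair $(S,T)$ in which each element independently lies in $S$, in $T$, or in neither, with probabilities $a$, $a$ and $1-2a$. Both marginals of $\nu_0$ are $\mu$. For $l\in[m]$, let $\nu_l$ be the law of $(S+l,T+l)$, where $S+l=S\cup\{l\}$. Its marginals are at most $\mu/a$. Put
$$K=e^{(I+\delta/8)m},\qquad\eta=e^{-\delta m/8},\qquad\tau=\eta/K .$$

Let $\mathcal W$ be the family of sets with $\big||S|-am\big|\le\epsilon_0m$. For a small enough constant $\epsilon_0>0$ and large $m$,
$$\nu_l(S,T)\le K\mu(S)\mu(T),\qquad \mu_p(S)\ge e^{-(D+\delta/8)m}\mu(S)\qquad(S,T\in\mathcal W,\ 0\le l\le m).\tag{1}$$
Indeed, on its support $\nu_l(S,T)$ equals $a^{|S|+|T|}(1-2a)^{m-|S|-|T|}$ up to a constant factor. The logarithms of $\nu_l/(\mu\otimes\mu)$ and $\mu/\mu_p$ are affine in the sizes, and at sizes $am$ they equal $Im+O(1)$ and $Dm$. By Hoeffding's inequality, $\mu(\mathcal W)\approx1$.

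### A.2 Container lemma

**Lemma 2.** *For each relation $B\subseteq2^{[m]}\times2^{[m]}$ there is a list of at most $(2^m+1)^{1/\tau}$ pairs of families $(\mathcal X,\mathcal Y)$ with two properties.*

1. *Each listed pair satisfies $(\mu\otimes\mu)(B\cap(\mathcal X\times\mathcal Y))\le\tau$.*
2. *If $X\times Y$ is disjoint from $B$, then $X\subseteq\mathcal X$ and $Y\subseteq\mathcal Y$ for some listed pair.*

*Proof.* Write $B(S)=\{T:(S,T)\in B\}$ and start with $\mathcal Y=2^{[m]}$. While some $S\in X$ has $\mu(B(S)\cap\mathcal Y)>\tau$, select it and remove $B(S)$ from $\mathcal Y$. This takes at most $1/\tau$ steps and removes no member of $Y$. At the end, let $\mathcal X=\{S:\mu(B(S)\cap\mathcal Y)\le\tau\}$, which contains $X$. The pair satisfies property 1 and is determined by the sequence of selected sets. ∎

### A.3 Approximate factorization lemma

Given maps $f,g:2^{[m]}\to2^{[m]}$, call $(S,T)$ *wrong* if exactly one of $S\cap T$ and $f(S)\cap g(T)$ is empty.

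**Lemma 3.** *Let $\mathcal X,\mathcal Y\subseteq\mathcal W$ satisfy $\mu(\mathcal W\setminus\mathcal X)\le\eta$ and $\mu(\mathcal W\setminus\mathcal Y)\le\eta$. Suppose that the wrong pairs in $\mathcal X\times\mathcal Y$ have $(\mu\otimes\mu)$-measure at most $(m+1)\tau$. Then there is a permutation $\pi$ of $[m]$ such that $f(S)=g(S)=\pi(S)$ outside a family of negligible $\mu$-measure.*

*Proof.* By (1) and the bounds on the marginals,
$$\nu_l(\text{wrong})\approx0\qquad(0\le l\le m).\tag{2}$$
For $e\in[m]$ let $f_e(S)=\mathbf 1\{e\in f(S)\}$ and $g_e(T)=\mathbf 1\{e\in g(T)\}$. Let $\alpha_e$ and $\beta_e$ be their means under $\mu$.

*Step 1: the maps do not increase the average size.* We use the identity submatrices of [8, Section 2]. Draw $(S,T)\sim\nu_0$ and let $R=[m]\setminus(S\cup T)$. Consider the pairs
$$(S,T),\quad(S+l,T),\quad(S,T+l'),\quad(S+l,T+l')\qquad(l,l'\in R).$$
For fixed $l,l'$, the law of each pair, restricted to the event $l,l'\in R$, is at most a constant times $\nu_0$ or $\nu_l$. By (2), none of these pairs is wrong, except with negligible probability.

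When none is wrong, choose $e_l\in f(S+l)\cap g(T+l)$ for each $l\in R$. These elements are distinct, because $f(S+l)\cap g(T+l')=\emptyset$ for $l\ne l'$. They lie outside $f(S)$, because $f(S)\cap g(T+l)=\emptyset$, and likewise outside $g(T)$. Since $f(S)$ and $g(T)$ are disjoint,
$$|f(S)|+|g(T)|\le m-|R|=|S|+|T|.$$
Taking expectations gives
$$\sum_e(\alpha_e+\beta_e-2a)\le\text{a negligible quantity}.\tag{3}$$

*Step 2: the maps are almost injective.* Let $\mathcal X'$ consist of those $S\in\mathcal X$ for which
$$\nu_0(T\notin\mathcal Y\mid S)\le\frac\theta2\qquad\text{and}\qquad\mu\{T\in\mathcal Y:(S,T)\text{ is wrong}\}\le\frac\theta{5K}.$$
Markov's inequality gives $\mu(\mathcal X')\approx1$.

Suppose that distinct $S,S'\in\mathcal X'$ have $f(S)=f(S')$. We may assume that there is an $l\in S'\setminus S$. Under $\nu_0(\cdot\mid S)$, the set $T$ avoids $S$ and contains $l$ with probability $\theta$. By (1), the sets $T\in\mathcal Y$ with these two properties have $\mu$-measure at least $\theta/(2K)$. Each of them forms a wrong pair with $S$ or with $S'$, so their measure is also at most $2\theta/(5K)$. This is a contradiction.

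Hence $f$ is injective on $\mathcal X'$. By Fano's inequality, the entropy of $f(S)$ for $S\sim\mu$ is $\approx mh(a)$. The same holds for $g$. Subadditivity of entropy now gives
$$\sum_e\big(2h(a)-h(\alpha_e)-h(\beta_e)\big)\le\text{a negligible quantity}.\tag{4}$$
We have $h(t)\le h(a)+h'(a)(t-a)-2(t-a)^2$, and $h'(a)>0$ because $a<1/2$. So (3) and (4) imply that $\alpha_e\approx a$ and $\beta_e\approx a$ for every $e$.

*Step 3: each factor is almost affine.* Identify a set with its indicator vector $x$. Expand $f_e$ and $g_e$ in the orthonormal basis $\prod_{l\in J}\frac{x_l-a}{\sqrt{a(1-a)}}$, $J\subseteq[m]$, of $L^2(\mu)$. Under $\nu_0$, the two indicators of an element have correlation $-\theta$. Therefore (2) gives
$$0\approx\mathbb E_{\nu_0}[f_e(S)g_e(T)]=\sum_J(-\theta)^{|J|}\hat f_e(J)\hat g_e(J)\ge\alpha_e\beta_e-\theta w_1-\theta^2w_2 .$$
Here $w_1$ and $w_2$ are the sums of $\frac12(\hat f_e(J)^2+\hat g_e(J)^2)$ over $|J|=1$ and over $|J|\ge2$. Parseval's identity gives $w_1+w_2\approx a(1-a)=a^2/\theta$. The right-hand side is thus $\approx\theta(1-\theta)w_2$, and so $w_2\approx0$.

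*Step 4: each factor is almost a coordinate.* Let $c_0+\sum_lc_lx_l$ be the orthogonal projection of $f_e$ on affine functions. By Step 3, it is at negligible $L^2$ distance from $f_e$. Taking the difference between $x_l=1$ and $x_l=0$ multiplies $L^2$ norms by at most $(a(1-a))^{-1/2}$. Since $f_e$ is Boolean, each $c_l$ is at negligible distance from $\{-1,0,1\}$.

Comparing variances gives $\sum_{l\ge1}c_l^2\approx1$. So one of these coefficients is $\approx\pm1$ and the others are negligible. As $\alpha_e\approx a$, the function $f_e$ is at negligible distance from $x_l$ or from $2a-x_l$ for some $l$. The second option is impossible, since $2a-x_l$ takes the value $2a\in(0,1)$ with probability $1-a$. The same reasoning applies to $g_e$.

We obtain maps $\sigma,\sigma':[m]\to[m]$ such that $f_e=x_{\sigma(e)}$ and $g_e=x_{\sigma'(e)}$ for all $e$, outside a family of negligible measure. If $\sigma(e)\neq\sigma'(e)$, then $\mathbb E_{\nu_0}[f_eg_e]\approx a^2$, contrary to (2). Thus $\sigma=\sigma'$. Under $\nu_l$ we then have $f(S)\cap g(T)=\sigma^{-1}(l)$, except with negligible probability. This set is nonempty by (2). So $\sigma$ is a permutation, and we take $\pi=\sigma^{-1}$. ∎

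### A.4 Expansion lemma

Call two $k$-sets *adjacent* if they share at most one element. Let $H$ be the bipartite graph on the rows and columns whose sets have size $k$, in which a row and a column are joined when their sets are adjacent. Let $\rho$ be the probability that two uniform $k$-sets are adjacent, and put
$$N=d\,\mu_p(|S|=k),\qquad\Delta=\rho N .$$
Stirling's formula gives $\rho=e^{-(I+o(1))m}$ and $N\ge e^{(I+\delta-o(1))m}$. Hence $\Delta\ge e^{\delta m/2}$ for large $m$.

**Lemma 4.** *Fix $c>0$. The following statements hold whp, also with rows and columns exchanged.*

*(a) All degrees in $H$ are at most $2\Delta$. For every $k$-set $S$ and every $l\in[m]$, at least $\Delta/m^2$ columns $j$ of $H$ satisfy $l\in T_j$ and $S\cap T_j\subseteq\{l\}$.*

*(b) Every nonempty subgraph of $H$ with minimum degree at least $\Delta/m^2$ has more than $e^{-cm}N$ vertices.*

*Proof.* (a) The number of $k$-sets adjacent to $S$ is
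$$\binom{m-k}k+k\binom{m-k}{k-1}=O(m)\binom{m-k-1}{k-1}.$$
At least $\binom{m-k-1}{k-1}$ of them satisfy the condition for $l$. The counts in question are therefore binomial with means $\Delta$ and $\Omega(\Delta/m)$. Chernoff's inequality and a union bound over $(S,l)$ prove (a).

(b) Let $P$ be the transition matrix of the simple random walk on all $k$-sets. We first show that, for some constant $L_0$ and all large $m$,
$$P^\ell(S,T)\le e^{cm/4}\Big/\binom mk\qquad(\ell\ge L_0).\tag{5}$$
Let $Q$ be the Markov chain on $\{0,1\}$ with $Q(0,1)=\theta$ and $Q(1,1)=1/m$. For adjacent $S,T$, both $P(S,T)$ and $Q^{\otimes m}(S,T)$ equal $e^{-(1-a)h(\theta)m+o(m)}$. Thus $P\le e^{o(m)}Q^{\otimes m}$ entrywise.

As $m\to\infty$, the chain $Q$ converges to an irreducible aperiodic chain with stationary law $(1-a,a)$. So for a suitable constant $L_0$ and large $m$, each row of $Q^{L_0}$ is at most $e^{c/8}$ times this law. It follows that $P^{L_0}(S,T)\le e^{cm/8+o(m)}\mu(T)$. Since $\mu(T)\le1/\binom mk$ and $P^\ell=P^{\ell-L_0}P^{L_0}$, this proves (5).

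Because $N\le2^m\Delta$, there is a constant integer $L_1\ge2$ with $\Delta^{L_1}\ge N$. Put $L=L_0L_1$ and $W=e^{cm/4}\Delta^L/N$. Fix $k$-sets $S,T$. Let $Z$ count the paths $v_1,\dots,v_{L-1}$ in $H$ for which $v_1$ is a column, the set of $v_1$ is adjacent to $S$, and the set of $v_{L-1}$ is adjacent to $T$. We regard these as paths of length $L$ from $S$ to $T$.

Expose the sets of any fixed collection of at most $mL$ rows and columns. There are at most $(mL+1)^L$ ways to specify which exposed vertices a path uses, and in which positions. Such a choice cuts the path into segments of lengths $\ell_1,\dots,\ell_r$, with sum $L$ and with unexposed interiors. The expected number of ways to fill a segment of length $\ell$ between $k$-sets $S',T'$ is at most
$$\min\Big\{\Delta^{\ell-1},\ \frac{\Delta^\ell}N\binom mkP^\ell(S',T')\Big\}.$$
The interiors are disjoint, so these bounds multiply. If some $\ell_i\ge L_0$, their product is at most $W$ by (5). Otherwise $r>L_1$, and the product is at most $\Delta^{L-r}\le W$.

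The conditional expectation of $Z$ is therefore always at most $(mL+1)^LW$. Expanding $Z^m$ and exposing one path at a time gives $\mathbb EZ^m\le((mL+1)^LW)^m$. Consequently
$$\mathbb P(Z>e^{cm/4}W)\le\big((mL+1)^Le^{-cm/4}\big)^m=o(4^{-m}).$$
By a union bound over $S,T$, whp any two vertices of $H$ are joined by at most $e^{cm/2}\Delta^L/N$ paths of length $L$.

In a subgraph as in (b), at least $(\Delta/m^2-L)^L\ge(\Delta/(2m^2))^L$ such paths leave each vertex. They have at least $(2m^2)^{-L}e^{-cm/2}N>e^{-cm}N$ distinct endpoints. ∎

### A.5 Proof of Theorem 3

*Extending a factorization.* Let $(\phi,\psi)$ be any $m$-factorization of $A$. For each $e\in[m]$, no member of $\{S_i:e\in\phi_i\}$ is disjoint from a member of $\{T_j:e\in\psi_j\}$. Lemma 2, applied to the disjointness relation, places these two families in a listed pair $(\mathcal X_e,\mathcal Y_e)$. Define
$$f(S)=\{e:S\in\mathcal X_e\},\qquad g(T)=\{e:T\in\mathcal Y_e\}.$$
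Then $\phi_i\subseteq f(S_i)$ and $\psi_j\subseteq g(T_j)$. In particular, no pair $(S_i,T_j)$ lies in
$$B=\{(S,T):S\cap T\ne\emptyset,\ f(S)\cap g(T)=\emptyset\}.$$
Lemma 2, applied to $B$, gives a pair $(\mathcal X_0,\mathcal Y_0)$ containing all row sets and all column sets. The wrong pairs in $\mathcal X_0\times\mathcal Y_0$ have measure at most $(m+1)\tau$.

Call $(\mathcal X_e,\mathcal Y_e)_{0\le e\le m}$ the *record* of the factorization. It belongs to a list that does not depend on the sample and has size at most
$$(2^m+1)^{(m+1)/\tau}\le\exp\big((m+1)^2e^{(I+\delta/4)m}\big).\tag{6}$$

*Approximate agreement.* Fix a record with $\mu(\mathcal W\setminus\mathcal X_0)>\eta$. By (1), the probability that all row sets lie in $\mathcal X_0$ is at most
$$\exp\big(-d\eta e^{-(D+\delta/8)m}\big)\le\exp\big(-e^{(I+3\delta/4)m}\big).$$
The same holds for columns. By (6), whp every record that arises satisfies the hypotheses of Lemma 3, with $\mathcal X=\mathcal X_0\cap\mathcal W$ and $\mathcal Y=\mathcal Y_0\cap\mathcal W$.

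For each listed record satisfying those hypotheses, fix the permutation $\pi$ and the exceptional family given by Lemma 3. Since $\mu(|S|=k)=e^{-o(m)}$, this family contains a negligible fraction of all $k$-sets. Choose $c\in(0,\delta/8)$ so that the fraction is at most $e^{-cm}/6$ for large $m$. By Chernoff's inequality, the probability that at least $e^{-cm}N$ rows of $H$ have exceptional sets is at most $2^{-e^{-cm}N}$, and likewise for columns. This also survives a union bound over (6).

Relabel each factorization according to its permutation $\pi$. Say that a row of $H$ has a *surplus* if $\phi_i\not\subseteq S_i$, and similarly for columns. A nonexceptional row has $\phi_i\subseteq f(S_i)=S_i$. So whp, in every factorization, at most $2e^{-cm}N$ vertices of $H$ have a surplus.

*Exact agreement.* Assume the conclusions of Lemma 4 with constant $c/2$. Call a vertex of $H$ *bad* if its set in $(\phi,\psi)$ differs from its planted set. Let $i$ be a bad row; columns are symmetric.

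- Suppose that $l\in\phi_i\setminus S_i$. At least $\Delta/m^2$ neighbours $j$ have $l\in T_j$ and $A_{ij}=0$. Each has $l\notin\psi_j$, so each is bad.
- Otherwise $\phi_i\subseteq S_i\setminus\{l\}$ for some $l\in S_i$. At least $\Delta/m^2$ neighbours $j$ have $S_i\cap T_j=\{l\}$. For each of them, $\psi_j$ meets $\phi_i$ while $T_j$ does not. So each has a surplus.

The bad vertices therefore span a subgraph of minimum degree at least $\Delta/m^2$. The second case, together with the degree bound $2\Delta$, shows that there are at most
$$(1+2m^2)\cdot2e^{-cm}N<e^{-cm/2}N$$
bad vertices. By Lemma 4(b), there are none. ∎

## B Boolean rank of the unperturbed graph

### B.1 Repair lemma

The next lemma uses the standard fact that graphs without long paths have small tree-depth [17].

**Lemma 5.** *Let $M$ be a binary matrix, and let $\Gamma$ be a bipartite graph on its rows and columns in which every zero of $M$ is an edge. If $\Gamma$ has no path on $L$ vertices, then $2L$ all-ones rectangles of $M$ cover all ones of $M$ that are edges of $\Gamma$.*

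*Proof.* A depth-first search forest of $\Gamma$ has fewer than $L$ levels, and every edge of $\Gamma$ joins a vertex to one of its ancestors. Let $X_t$ be the set of rows at level $t$. Let $Y_t$ be the set of columns $j$ whose ancestor at level $t$ is a row $i$ with $M_{ij}=1$.

If $(i,j)\in X_t\times Y_t$ were a zero, it would be an edge of $\Gamma$. Then $i$ would be the ancestor of $j$ at level $t$, contrary to the definition of $Y_t$. So $X_t\times Y_t$ is all ones. These rectangles cover the required ones in which the row is the ancestor. The symmetric construction covers the rest. ∎

### B.2 Proof of Theorem 2

For part 1, let
$$\zeta=(\log d)^{-1/2},\qquad r=\Big\lceil\frac{(1+\zeta)\log d}{\log(1/\lambda)}\Big\rceil,\qquad L=\lceil2/\zeta\rceil+1.$$
We may assume that $r\le m$. Join row $i$ to column $j$ in $\Gamma$ when $S_i\cap T_j\cap[r]=\emptyset$. The first $r$ planted factors cover all ones outside $\Gamma$.

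Let $u_n$ be the probability that $n$ independent Bernoulli($p$) bits contain no two consecutive ones. Then $u_0=u_1=1$ and $u_n=\bar pu_{n-1}+p\bar pu_{n-2}$, so $u_n\le\lambda^{n-1}$. The expected number of paths on $L$ vertices in $\Gamma$ is at most
$$2d^Lu_L^r\le2d^{L-(1+\zeta)(L-1)}\le2/d .$$
When there is no such path, Lemma 5 gives $\operatorname{rk}A\le r+2L$. This proves part 1.

For part 2, apply Theorem 3 with the maximizer $a$ from Lemma 1(a) and $k=\lfloor am\rfloor$. By Lemma 4(a), whp every element of $[m]$ lies in a column set of size $k$. Every $m$-factorization then uses all $m$ factors, so $\operatorname{rk}A=m$. ∎

## C Instability under edge perturbation

We first spread rigidity from one size to almost all sizes below $\xi$. We then decide when a row and a column without zeros can absorb a flip, and treat small $d$ separately. The main theorem follows from these three ingredients.

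### C.1 Propagation lemma

**Definition 1.** A submatrix of $A$ is *$s$-rigid* if it has a collection of rows and columns, called its *core*, with two properties.

- **(R1)** Every $m$-factorization of the submatrix agrees with the planted one on the core, after relabelling.
- **(R2)** Whenever $R\subseteq[m]$, $|R|\le s$ and $l\in[m]\setminus R$, some core row and some core column have sets that contain $l$ and avoid $R$.

**Lemma 6.**

*(a) Let a matrix $M$ contain an $s$-rigid submatrix, and relabel an $m$-factorization $(\phi,\psi)$ of $M$ as in (R1). If $|S|\le s$ and $M_{ij}=\mathbf 1\{S\cap T_j\ne\emptyset\}$ for all core columns $j$, then $\phi_i=S$. The same holds for columns.*

*(b) If $\xi/m\to x\in(p/(1+p),1)$, then whp the submatrix of $A$ on the indices $2,\dots,d$ is $(\xi-m^{1/3})$-rigid.*

*Proof.* (a) For $l\notin S$, take a core column $j$ whose set contains $l$ and avoids $S$. Then $M_{ij}=0$, so $l\notin\phi_i$. Hence $\phi_i\subseteq S$. For $l\in S$, take a core column $j$ with $T_j\cap S=\{l\}$. Then $M_{ij}=1$, which forces $l\in\phi_i$.

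(b) Let $s=\lfloor\xi-m^{1/3}\rfloor$, and let $k-1$ be a mode of $\mathrm{Bin}(m-s-1,p)$. Then $k/m\to p(1-x)$. Take the rows and columns of size $k$ as the core. Lemma 1(b) and Theorem 3 give (R1).

For (R2) we may assume that $|R|=s$. A random set has size $k$, contains $l$ and avoids $R$ with probability at least $p\bar p^s/m$. Since $d\bar p^s\ge e^{\kappa m^{1/3}}$, property (R2) fails with probability at most
$$2m2^m\exp\big(-pe^{\kappa m^{1/3}}/(2m)\big)=o(1).\qquad∎$$

### C.2 Splitting lemma

Given $n$ random row sets and $n$ random column sets, call $R\subseteq[m]$ a *split* if $R$ meets every column set and its complement $R^c$ meets every row set.

**Lemma 7.** *Fix $\varepsilon\in(0,1)$. If $n\le(1-\varepsilon)d_*$, then whp a split exists. If $n\ge(1+\varepsilon)d_*$, then whp none exists, even after discarding all sets of size greater than $(1+p)m/4$.*

*Proof.* Write $y=\bar p^{\lfloor m/2\rfloor}$ and $y'=\bar p^{\lceil m/2\rceil}$, so that $d_*(y+y')=m\log2$.

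Suppose that $n\le(1-\varepsilon)d_*$, and let $X$ count the splits of size $\lfloor m/2\rfloor$. Consider two sets $R,R'$ of this size with $|R\setminus R'|=t$. The probability that both are splits, divided by the product of their separate probabilities, is
$$\Big(\frac{1-2y+y\bar p^t}{(1-y)^2}\Big)^n\Big(\frac{1-2y'+y'\bar p^t}{(1-y')^2}\Big)^n\le(1+o(1))\,2^{(1-\varepsilon)m\bar p^t},$$
where we used $ny^2\to0$. For $t>\sqrt m$ the bound is $1+o(1)$. The pairs with $t\le\sqrt m$ form a fraction $2^{-m+o(m)}$ of all pairs, so they contribute at most $2^{-\varepsilon m+o(m)}$ to $\mathbb EX^2/(\mathbb EX)^2$. This ratio therefore tends to one, and $X>0$ whp.

Now suppose that $n\ge(1+\varepsilon)d_*$. Let $w(r)$ be the probability that a random set avoids a given $r$-set and is not discarded. This function is nonincreasing. Since $(1+p)/4>p/2$, we have $w(r)=(1-o(1))\bar p^r$ uniformly for $r\ge m/2-\sqrt m$. Using convexity of $\bar p^r$ when $|r-m/2|\le\sqrt m$, and monotonicity of $w$ otherwise, we get
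$$w(r)+w(m-r)\ge(1-o(1))(y+y')\qquad(0\le r\le m).$$
The expected number of splits is thus at most $2^m\exp(-(1-o(1))n(y+y'))=o(1)$. ∎

### C.3 Isolated zero lemma

**Lemma 8.** *Suppose that $d^2(1-p^2)^m\ge m^3$ and $\limsup\xi/m<p/(1+p)$. Then $\mathbb P(\operatorname{rk}\Lambda(A)>\operatorname{rk}A)\to0$.*

*Proof.* Fix $x'$ strictly between $\limsup\xi/m$ and $p/(1+p)$, so that $d\bar p^{x'm}$ is negligible. Let $Z$ be the number of zeros of $A$. Let $Z_0$ count the zeros whose two sets both have size at least $x'm$.

Conditionally on being disjoint, a row set and a column set each have size $\mathrm{Bin}(m,p/(1+p))$. Hence $\mathbb E(Z-Z_0)/\mathbb EZ\approx0$. Entries that share neither a row nor a column are independent, so
$$\operatorname{Var}Z_0\le(1+2d\bar p^{x'm})\,\mathbb EZ_0.$$
Since $\mathbb EZ\ge m^3$, it follows that $\mathbb E|Z/\mathbb EZ-1|=O(m^{-3/2})$.

Let $(i,j)$ be the entry chosen by $\Lambda$. Form $A^*$ by redrawing $(S_i,T_j)$ conditionally on being disjoint. The law of $A^*$ has density $Z/\mathbb EZ$ with respect to that of $A$. Both ranks lie in $[0,m]$, so
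$$|\mathbb E\operatorname{rk}A^*-\mathbb E\operatorname{rk}A|=O(m^{-1/2}).$$

A set of size at least $x'm$ meets $d$ independent random sets, except with negligible probability. So the following hold outside an event of negligible probability:

- Row $i$ and column $j$ of $A$ are all ones, as are at least one other row and one other column.
- The only zero of $A^*$ in row $i$ or column $j$ is $(i,j)$.

In that case $A^*=\Lambda(A)$. Moreover, deleting the duplicated row $i$ and column $j$ does not change $\operatorname{rk}A$, so $\operatorname{rk}\Lambda(A)\ge\operatorname{rk}A$. The probability of a strict increase is therefore at most $\mathbb E\operatorname{rk}A^*-\mathbb E\operatorname{rk}A$ plus a negligible term. ∎

### C.4 Proof of the main theorem

By passing to subsequences, assume that $\xi/m\to x\in[0,\infty]$. Rows and columns are separately exchangeable, so we may flip the entry $(1,1)$. Call the resulting matrix $A'$. Write $S=S_1$, $T=T_1$ and $E=\{\operatorname{rk}A'=m+1\}$.

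It suffices to prove the formula for $\mathbb P(E)$. Indeed, if $x\ge p/(1+p)$, then $\operatorname{rk}A=m$ whp by Lemma 1(c) and Theorem 2, so the two events in the theorem coincide whp. If $x<p/(1+p)$, the formula tends to zero, and Lemma 8 gives the same limit for the probability of an increase.

Suppose first that $x>\max(p,1/2)$. Choose $x'$ strictly between $\max(p,1/2)$ and $\min(x,1)$, and apply Lemma 6(b) to the first $\lfloor e^{\kappa x'm}\rfloor$ indices. By Lemma 6(a), whp any $m$-factorization of $A'$ has $\phi_1=S$ and $\psi_1=T$ after relabelling. This contradicts $A'_{11}\ne A_{11}$. So $\mathbb P(E)\to1$, as required.

Now let $x\le\max(p,1/2)$. Call a set *short* if its size is at most $\xi-m^{1/3}$, and *long* if its size is at least $\xi+m^{1/3}$. The following hold whp.

- The sets $S$ and $T$ intersect, so $A'_{11}=0$.
- Each of $S,T,S^c,T^c$ is short or long, by binomial anticoncentration.
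- Those of the four that are long meet all $S_i$ and $T_j$ with $i,j\ge2$. The failure probability is $O(\bar p^{\,m^{1/3}})$.
- If $x\ge\min(p,1/2)$, the conclusion of Lemma 6(b) holds. If $x<\min(p,1/2)$, both $S$ and $T$ are long.

We work on these events and relabel factorizations as in (R1) whenever it applies.

*Case 1: $S$ and $T$ are short.* Lemma 6(a) forces $\phi_1=S$ and $\psi_1=T$ in any $m$-factorization of $A'$. This is impossible, so $E$ holds.

*Case 2: one is short and one is long.* By symmetry, let $S$ be short. If $S^c$ is long, replacing $T$ by $S^c$ gives an $m$-factorization of $A'$, so $E$ fails.

If $S^c$ is short, any $m$-factorization of $A'$ has $\phi_1=S$, and hence $\psi_1\subseteq S^c$. Since $S\neq\emptyset$, property (R2) gives a core row $i$ whose set $\phi_i=S_i$ avoids $S^c$. But $A'_{i1}=1$, because $T$ is long. This is a contradiction, so $E$ holds.

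*Case 3: $S$ and $T$ are long.* The only zero in the first row or column of $A'$ is $(1,1)$. Apply Lemma 7 to the other $d-1$ rows and columns, with $\varepsilon/2$ in place of $\varepsilon$.

If $d\le(1-\varepsilon)d_*$, then whp there is a split $R$. Replacing $(S,T)$ by $(R,R^c)$ gives an $m$-factorization of $A'$, so $E$ fails.

If $d\ge(1+\varepsilon)d_*$, then $x\ge1/2$, so every set of size at most $(1+p)m/4$ is short. By Lemma 6(a), an $m$-factorization of $A'$ agrees with the planted one on all rows and columns with such sets and with index at least two. Since $\psi_1\subseteq\phi_1^c$, the set $\phi_1$ would be a split for them. Whp there is no such split, so $E$ holds.

*Adding the cases.* Let
$$u=\mathbb P(|S|\le\xi)=\Phi(z)+o(1),\qquad v=\mathbb P(m-\xi\le|S|\le\xi).$$
Since $S$ and $T$ are independent,
$$\mathbb P(E)=u^2+2v(1-u)+\chi(1-u)^2+o(1).\tag{7}$$
Here $\chi\in[0,1]$, with $\chi=0$ if $d\le(1-\varepsilon)d_*$ and $\chi=1$ if $d\ge(1+\varepsilon)d_*$. For large $m$, the value $d=d_*$ corresponds to $m/2\le\xi\le m/2+O(\log m)$.

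- Let $p<1/2$. If $x>p$, then $u\to1$. If $x\le p$, then $v=\chi=0$ for large $m$. In both cases (7) equals $\Phi(z)^2+o(1)$.
- Let $p=1/2$. In the lower range, $v\to0$ and (7) equals $\Phi(z)^2+o(1)$. In the upper range, $v=2u-1+o(1)$ and (7) equals $1-2\Phi(-z)^2+o(1)$.
- Let $p>1/2$. In the lower range, $u,v\to0$ and (7) tends to zero. In the upper range, $v=u+o(1)$ and (7) tends to one.

This proves Theorem 1. ∎

### C.5 Proof of Proposition 1

Again flip the entry $(1,1)$. A random set equals a given singleton with probability $\omega$. So with probability at least $1-2m(1-\omega)^{d-1}$, every singleton occurs among $S_2,\dots,S_d$ and among $T_2,\dots,T_d$.

These anchors give an $m\times m$ identity submatrix, whose nonempty all-ones rectangles are single diagonal entries. Hence $\operatorname{rk}A=m$, and the submatrix is $m$-rigid. By Lemma 6(a), an $m$-factorization of $A'$ would have $\phi_1=S_1$ and $\psi_1=T_1$, which is impossible. This proves the upper bound.

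For the lower bound, consider the event that $S_1=[m]$, $T_1=\{m\}$, and $T_j\ne\{m\}$ for all $j\ge2$. It has probability $p^m\omega(1-\omega)^{d-1}$. On this event, replacing $S_1$ by $[m-1]$ changes exactly the entry $(1,1)$, so $\operatorname{rk}A'\le m$. Conditionally on the event, all singletons occur among both the rows and the columns with probability tending to one as $d\to\infty$. In that case $\operatorname{rk}A=m$, and the flip does not increase the rank. ∎
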